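# Optimistic Estimate Uncovers the Price of Trading Width for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic sample size measures how few samples a nonlinear model needs to recover a target function in the best case. For deep neural networks (DNNs), widening is known never to increase it. We estimate its dependence on width and depth together. For GELU, SiLU and softplus networks, we show that any number of added layers increases it by at most a constant independent of that number. For GELU networks we prove matching lower bounds. Let the target be a generic network with $D\ge2$ hidden layers of width $m\ge3$ and $M$ parameters. A network of width $w\ge m$ needs exactly $M+m+2$ samples if it has one extra layer, and exactly $M+m+3$ if it has more. A network of width $w<m$ needs at least order $m^2(m/w)^{D-2}$ samples at every depth. This order is attained by sufficiently deep networks once $w\ge4(d+D)$, where $d$ is the input dimension. In particular, widening by a constant factor can reduce the optimistic sample size exponentially.

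## 1 Introduction

A DNN is usually chosen without knowing the size of the smallest network that expresses the target. It is therefore useful to know how many samples are lost when the width or the depth is chosen wrongly. Zhang et al. [1] introduced the optimistic sample size $R(f^*)$ to answer such questions in the most favourable scenario. They computed it for two-layer tanh networks. For DNNs of equal depth they proved

$$R_{\rm wide}(f^*)\le R_{\rm narr}(f^*)\le M_{\rm narr},\tag{1}$$

where $M_{\rm narr}$ counts the parameters of the narrower network. They left exact estimates for general DNNs open.

The bound (1) was later developed into a theory of local linear recovery [2]. For deep tanh networks, Vlačić and Bölcskei [3] proved identifiability, and Grohs and Trödler [4] characterized the parameters at which the tangent functions are independent. These results do not measure the cost of changing the depth. Bai et al. [5] lift critical points to deeper networks, for activations with a linear segment and on the training inputs. Nagayasu and Watanabe [6] bound the Bayesian free energy of overparameterized ReLU networks independently of their depth. Neither work determines an optimistic sample size.

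We extend (1) to networks of different depths, and for GELU we prove that the extension is exact. We then treat networks that are narrower than the target and compensate by depth. There the first inequality in (1), which is an equality for two-layer tanh networks, can have an exponential gap. The lower bounds hold at every parameter point that expresses the target, however different its hidden neurons are from those of the target.

Three ingredients are adapted from earlier work. The narrow network in our upper bound is a blockwise version of the recomputation scheme of Vardi, Yehudai and Shamir [7]. The lower bound for narrow networks is modelled on time–space tradeoffs for pebbling [8, 9], with linearly independent tangent functions counted in place of moves. The independence of GELU neurons is proved by the Ostrowski–Kolchin method from differential algebra [10].

Our estimates suggest two design principles: (i) surplus layers cost little; (ii) depth should not be used as a substitute for width. Like the estimates in [1], they describe best-case recovery and do not guarantee that training attains it. All proofs are in the Appendix.

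## 2 Optimistic sample size estimate

We consider fully-connected networks $f_\theta:\mathbb R^d\to\mathbb R$ with biases, activation $\sigma$ and an affine output layer. Depth means the number of hidden layers. Following [1], the tangent space, the model rank and the optimistic sample size are

$$T(\theta)=\operatorname{span}\{\partial_{\theta_i}f_\theta\}_i,\qquad R(\theta)=\dim T(\theta),\qquad R(f^*)=\min_{f_\theta=f^*}R(\theta).$$

We put $R(f^*)=\infty$ if the network cannot express $f^*$. By [2], $R(f^*)$ is the least number of samples that determine $f^*$ in the linearization of the model at some point expressing $f^*$. We write $R_{L,w}$ for the network of depth $L$ and constant width $w$.

The activations of interest satisfy

$$\sigma(t)-\sigma(-t)=t.\tag{2}$$

Examples are softplus, SiLU and GELU. The last is $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

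A *teacher* is a GELU network of depth $D\ge2$ and constant width $m\ge3$. It has

$$M=m(d+1)+(D-1)m(m+1)+m+1$$

parameters. A *student* is any GELU network with the same output function $f^*$. Statements about almost every teacher refer to Lebesgue measure on $\mathbb R^M$, and the exceptional set does not depend on the student.

## 3 Optimistic estimate on deeper DNNs

### 3.1 Free expressiveness in depth

**Theorem 1.** *Let $\sigma$ be differentiable and satisfy (2). Suppose a small network has depth $D\ge1$ and last hidden width $m_D$. Suppose a large network has depth $D+J$, that its first $D$ hidden layers are at least as wide as those of the small network, and that its other hidden layers have width at least two. Then every $f^*$ expressible by the small network satisfies*

$$R_{\rm large}(f^*)\le R_{\rm small}(f^*)+\begin{cases}0,&J=0,\\ m_D+2,&J=1,\\ m_D+3,&J\ge2.\end{cases}$$

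The case $J=0$ is (1). The other cases give a new optimistic property.

> **Free expressiveness in depth:** after a one-time charge of at most $m_D+3$ samples, further layers cost nothing.

### 3.2 Exact optimistic sample sizes of GELU networks

The charge in Theorem 1 cannot be lowered by even one sample.

**Theorem 2.** *For almost every teacher and every $w\ge m$,*

$$R_{L,w}(f^*)=\begin{cases}M,&L=D,\\ M+m+2,&L=D+1,\\ M+m+3,&L\ge D+2.\end{cases}$$

*The right side is a lower bound for students of depth $L$ with arbitrary layer widths.*

The value at $L=D$ follows from Sard's theorem and the independence of the teacher's tangent functions. The substance of the theorem is the case $L>D$. A deeper student may spread a teacher layer over several of its own layers, repeat neurons, or introduce neurons that later cancel. None of these devices improves on the construction behind Theorem 1.

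## 4 Optimistic estimate on narrower DNNs

### 4.1 Optimistic sample sizes below the width of the teacher

**Theorem 3.** *For almost every teacher, every $w<m$ and every $L$,*

$$R_{L,w}(f^*)\ge\frac{m^2}{4}\Big(\frac{m}{8w}\Big)^{D-2}.\tag{3}$$

*If $4(d+D)\le w<m$ and $L\ge2(9Dm/w)^D$, then every teacher satisfies*

$$R_{L,w}(f^*)\le4(9D)^D\,m^2\Big(\frac mw\Big)^{D-2}.\tag{4}$$

A lower bound on the size of a narrow student would not imply (3). As Theorem 1 shows, arbitrarily many layers can contribute the same few tangent functions. The proof of (3) shows that the recomputation forced by a small width keeps producing new ones.

For $d\le m$, $w\ge4(d+D)$ and large $L$, Theorems 2 and 3 combine to give

$$R_{L,w}(f^*)\asymp m^2\max\{1,m/w\}^{D-2},\tag{5}$$

with constants depending only on $D$.

### 4.2 Costly expressiveness in narrow networks

Substituting $m=16w$ into Theorems 2 and 3 gives the following separation.

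**Corollary 4.** *Let $d=1$, $D\ge2$, $w=4(D+1)$ and $L\ge2(144D)^D$. For almost every teacher of depth $D$ and width $16w$,*

$$8w^2\,2^{w/4}\le R_{L,w}(f^*)<\infty,\qquad R_{L,16w}(f^*)\le64w^3.$$

Both networks have the same depth and express the target exactly. The one with more parameters needs exponentially fewer samples.

> **Costly expressiveness in narrow networks:** depth can restore the ability to express a wide target, but the optimistic sample size grows by a factor of order $(m/w)^{D-2}$.

## 5 Conclusions and discussion

We have estimated the optimistic sample size of a generic GELU teacher exactly for students that are at least as wide and as deep. For narrower students in the range of (4), we have estimated it up to a factor depending on $D$.

### 5.1 Mechanism behind the asymmetry of width and depth

A surplus layer can pass on a function that has already been computed. All such layers have the same features and the same backpropagated signals, so they share their tangent functions. A narrow network must instead compute a neuron many times, for different downstream uses. These uses send back independent signals, each of which enlarges the tangent space.

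### 5.2 Scope of the estimates

The lower bounds are proved only for GELU and almost every teacher. Their proofs use algebraic independence of the derivatives of distinct neurons, which can fail for SiLU and softplus. We do not know whether the bounds hold for those activations. The dependence on $D$ of the constants in (5) also remains open.

## Appendix A. Estimate of the optimistic sample sizes

### A.1 Tangent space and upper bounds

For a hidden neuron $j$, let $z_j$ be its pre-activation and put

$$h_j=\sigma(z_j),\qquad q_j=\partial f/\partial h_j,\qquad g_j=\sigma'(z_j)q_j.$$

These are functions of the input $x$. Let $H_t$ be the span of $1$ and the $h_j$ of layer $t$, with $H_0=\operatorname{span}\{1,x_1,\dots,x_d\}$. Let $G_t$ be the span of the $g_j$ of layer $t$, with $G_{L+1}=\mathbb R$. The $q_j$ of layer $t$ lie in $G_{t+1}$. The chain rule gives

$$T=\sum_{t=0}^L H_tG_{t+1},\tag{6}$$

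where a product of spaces means the span of all products. Note that (2) implies $\sigma'(-t)=1-\sigma'(t)$.

**Proof of Theorem 1.** Take a point attaining $R_{\rm small}(f^*)$, with tangent space $T$. Append $J$ copies of the two-neuron map $y\mapsto\sigma(y)-\sigma(-y)$ to its output. This map is the identity, so the output and all the old $g_j$ are unchanged.

Each new layer has $H=\operatorname{span}\{1,f^*,\sigma(f^*)\}$ and $G\subseteq\operatorname{span}\{1,\sigma'(f^*)\}$. Since $1,f^*\in H_D\subseteq T$, formula (6) places the new tangent space inside

$$T+\sigma'(f^*)H_D+\mathbb R\,\sigma(f^*)+\mathbb R\,\sigma(f^*)\sigma'(f^*).$$

The last summand is needed only if $J\ge2$, and $\dim H_D\le m_D+1$.

Finally, as in [1], fill the layers with neurons whose incoming and outgoing weights vanish. They have constant $h_j$ and $g_j=0$, so (6) is unchanged. ∎

This also proves the upper bounds in Theorem 2.

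**Proof of (4).** Let $\kappa=\lfloor w/(4D)\rfloor\ge w/(8D)$. Divide each hidden teacher layer into $n=\lceil m/\kappa\rceil$ blocks of at most $\kappa$ neurons. Then $2\le n\le9Dm/w$. By (2), two neurons can carry any function in $H_{t-1}$ into $H_t$. We carry $x$ throughout, so the teacher's first pre-activations are always available.

To compute a block of pre-activations in teacher layer $l+1$, start partial sums at their biases. Then, for each block of layer $l$:

1. Compute its pre-activations recursively.
2. Spend one layer applying $\sigma$ to them, and add the weighted results to the partial sums.

Treat the output as a block of size one in layer $D+1$.

At most one block of partial sums is stored for each teacher layer. The width is thus at most $2d+2+(2D-1)\kappa\le w$. The depth is $N=n+n^2+\dots+n^D\le2n^D$. There are at most $Nw(w+1)+w+1$ parameters, and Theorem 1 extends the depth to $L$ at a cost of at most $w+3$. Hence $R_{L,w}(f^*)\le2Nw^2\le4w^2(9Dm/w)^D$. ∎

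### A.2 Independence of GELU neurons

From now on $\sigma$ is GELU. Fix finitely many networks on $\mathbb R^d$. An *atom* is a nonconstant hidden pre-activation, taken up to sign. For each atom $a$, choose one neuron representing it, with pre-activation $z_a$. Put $\sigma_a=\sigma(z_a)$ and $s_a=\sigma'(z_a)$, and call $s_a$ the *gate* of $a$. A neuron with $z_j=z_a$ or $z_j=-z_a$ is a positive or negative *occurrence* of $a$.

Let $F$ be the span of $1$, the $x_i$ and the $\sigma_a$. Let $P$ be the real algebra generated by the gates. By (2), all $z_j,h_j$ lie in $F$ and all $q_j,g_j$ lie in $P$. Define

$$F_{-1}=\mathbb R,\qquad F_0=H_0,\qquad F_l=F_0+\operatorname{span}\{\sigma_a:z_a\in F_{l-1}\}\quad(l\ge1).$$

Induction over the layers shows that these spaces exhaust $F$. A function in $F_l\setminus F_{l-1}$ has *level* $l$. An atom $a$ has level $l$ if $z_a$ has level $l-1$.

**Lemma 5.** *The gates are algebraically independent, and $1,x_i,\sigma_a$ are linearly independent over $P$. Thus $FP\cong F\otimes P$.*

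*Proof.* We work with meromorphic functions on $\mathbb C^d$ and the derivations $\partial_i=\partial/\partial x_i$. Put $e_a=\Phi(z_a)$ and $\varphi_a=(2\pi)^{-1/2}e^{-z_a^2/2}$. Then

$$\sigma_a=z_ae_a,\qquad s_a=e_a+z_a\varphi_a,\qquad\partial_ie_a=\varphi_a\partial_iz_a.$$

Let $y_0=(x_i)$, and for $l\ge1$ let $y_l$ list the $e_a$ of level $l$. Let $\mathcal R_l$ be the complex algebra generated by $F_l$. Define fields

$$E_0=\mathbb C,\qquad K_l=E_l(y_l),\qquad E_{l+1}=K_l(e^p:p\in\mathcal R_l).$$

They are closed under the $\partial_i$, and the derivatives of $y_l$ lie in $E_l$. We prove two statements by induction.

- $(\mathrm I_l)$: $y_l$ is algebraically independent over $E_l$.
- $(\mathrm{II}_l)$: exponentials $e^p$, with $p\in\mathcal R_l$ pairwise incongruent modulo $\mathcal R_{l-1}$, are linearly independent over $K_l$.

We use the following observation. Suppose the $\partial_i$ act on a polynomial ring $E[Y]$ over a field, preserve $E$, and send the variables into $E$. Then every nonzero ideal stable under the $\partial_i$ contains a nonzero element killed by all of them. Indeed, take a monic element with least leading monomial in a degree-compatible order. Its derivatives have smaller leading monomials, so they vanish.

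Statement $(\mathrm I_0)$ is clear. Assume $(\mathrm I_0),\dots,(\mathrm I_l)$. Then $\mathcal R_l$ is a polynomial ring in the $x_i$ and the $\sigma_a$ of level at most $l$. Moreover,

$$r\in K_l\ \text{ and }\ \partial_ir\in E_l[y_l]\,r+E_l[y_l]\ \text{ for all }i\quad\Longrightarrow\quad r\in E_l[y_l].\tag{7}$$

To see this, note that the ideal $\{A\in E_l[y_l]:Ar\in E_l[y_l]\}$ is nonzero and stable. By the observation it contains a nonzero constant.

*Proof of $(\mathrm{II}_l)$.* Suppose that $p\in\mathcal R_l\setminus\mathcal R_{l-1}$ and $e^p\in K_l$. By (7), both $e^p$ and $e^{-p}$ are polynomials in $y_l$. Hence $e^p\in E_l$, and all $\partial_ip$ lie in $E_l$.

For $l=0$ this makes $e^p$ constant, a contradiction. For $l\ge1$, consider a monomial $y_l^\alpha$ of highest degree in $p$. Its coefficient is $p_\alpha\prod_az_a^{\alpha_a}$, with $\alpha\ne0$ and $0\ne p_\alpha\in\mathcal R_{l-1}$. This is nonconstant because $\mathcal R_{l-1}$ is a polynomial ring. So some $\partial_ip$ contains $y_l^\alpha$, again a contradiction. Thus $e^p\notin K_l$.

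Now take a shortest relation $\sum r_je^{p_j}=0$ contradicting $(\mathrm{II}_l)$, and divide by its first term. Differentiation gives shorter relations, so every term is constant. Then $e^{p_2-p_1}\in K_l$, which we have excluded. This proves $(\mathrm{II}_l)$.

*Proof of $(\mathrm I_{l+1})$.* Suppose $y_{l+1}$ is algebraically dependent over $E_{l+1}$. Let the $\partial_i$ act on $E_{l+1}[Y]$ by $\partial_iY_a=\partial_ie_a$, and apply the observation to the ideal of relations. We obtain a polynomial of positive degree killed by all $\partial_i$.

The operators $\partial/\partial Y_a$ commute with the $\partial_i$. Applying them gives such a polynomial of degree exactly one. Its linear coefficients are constants, and so is its value at $y_{l+1}$. Therefore

$$\eta=\sum_ac_ae_a\in E_{l+1}$$

for some constants $c_a$, not all zero, where $a$ ranges over level $l+1$.

Let $S$ be the $K_l$-span of the $e^p$ with $p\in\mathcal R_l$. It is a ring with fraction field $E_{l+1}$, and all $\partial_i\eta$ lie in $S$. So the ideal $\{A\in S:A\eta\in S\}$ is nonzero and stable. Take a nonzero element with the fewest terms and divide it by one of them. Its derivatives have fewer terms, so it is a nonzero constant. Hence $\eta\in S$.

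Each $z_a$ of an atom of level $l+1$ has degree one in $E_l[y_l]$. For distinct such atoms, $z_a^2-z_b^2=(z_a-z_b)(z_a+z_b)$ has positive degree. The classes of the $z_a^2$ modulo $\mathcal R_{l-1}$ are therefore distinct and nonzero.

Choose $a$ with $c_a\ne0$, and let $r\varphi_a$ be the corresponding component of $\eta$, with $r\in K_l$. By $(\mathrm{II}_l)$,

$$\partial_ir=z_a(\partial_iz_a)\,r+c_a\partial_iz_a.$$

By (7), $r$ is a polynomial in $y_l$. Choose $i$ with $\partial_iz_a\ne0$. Then $r\ne0$, and the first term on the right has higher degree than the other two terms. This contradiction proves $(\mathrm I_{l+1})$.

*Conclusion.* Consider a relation $\sum_\beta\beta\,p_\beta(s)=0$, where $\beta$ ranges over $1,x_i,\sigma_a$ and the $p_\beta$ are formal polynomials. We show that all $p_\beta$ vanish, by induction on the highest level $l$ involved. The case $l=0$ is clear.

For $l\ge1$, the gates of level $l$ are algebraically independent over $E_l$, since $s_a-e_a\in E_l$. Substitute $\sigma_a=z_as_a-z_a^2\varphi_a$ for the atoms of level $l$. The relation becomes a polynomial identity in these gates, with coefficients in $K_{l-1}\oplus\bigoplus_aK_{l-1}\varphi_a$. This sum is direct by $(\mathrm{II}_{l-1})$.

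The $\varphi_a$-component and the induction hypothesis give $p_{\sigma_a}=0$. The induction hypothesis, applied to each remaining coefficient, finishes the proof. ∎

### A.3 Generic teachers and a backward identity

**Lemma 6.** *Almost every teacher $\theta^*$ has the following properties.*

1. *All square submatrices of its weight matrices are nonsingular, and its first-layer pre-activations are distinct up to sign.*
2. *For every student $\theta$ and every $\xi\in\mathbb R^M$, there is a smooth curve $(\theta^*(\varepsilon),\theta(\varepsilon))$ through $(\theta^*,\theta)$ with $\dot\theta^*(0)=\xi$, along which the outputs agree. Along this curve, constant pre-activations remain constant in $x$, and all identities $z_j=\pm z_{j'}$ among neurons of the two networks persist.*

*Proof.* The first property excludes a null set. For the second, fix a student architecture and a set of conditions of the two stated kinds. The pairs $(\theta^*,\theta)$ with equal outputs that satisfy these conditions form the zero set of a real-analytic function. Such a function is obtained by integrating the squared defects over $[0,1]^d$.

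The zero set of a real-analytic function is a countable union of smooth submanifolds [11]. By Sard's theorem, almost every $\theta^*$ is a regular value of the projection from each of them. There are only countably many architectures and sets of conditions. Given $\theta$, take the set of all conditions that it satisfies, and use surjectivity of the differential of the projection. ∎

Fix such a teacher and any student of depth $L$. Apply Section A.2 to this pair, choosing teacher neurons as representatives whenever possible. Stars denote objects of the teacher. Differentiating the curves of Lemma 6 gives

$$T^*\subseteq T.\tag{8}$$

Let $V_l$ be the set of atoms in teacher layer $l$, with $V_0=\varnothing$. By induction, it consists of $m$ atoms of level $l$. Atoms outside all the $V_l$, and their gates, are called *auxiliary*.

For $0\le l\le D$, let $\pi_l:P\to P$ retain only the monomials $s_{v_{l+1}}\cdots s_{v_D}$ with $v_i\in V_i$. In particular, $\pi_D$ retains the constant term. Each $\pi_l$ kills all multiples of auxiliary gates, and

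$$\pi_l(s_vp)=s_v\,\pi_{l+1}p\qquad(v\in V_{l+1}).\tag{9}$$

The map $\pi_l$ fixes $G^*_{l+1}$ and kills the other spaces $G^*_{l'}$. For $v\in V_l$, we have $g_v^*=s_vq_v^*$, where $q_v^*$ is a nonzero polynomial in gates of later layers. Hence $\dim G_l^*=m$ for $l\le D$. Put $G^*=\bigoplus_{l=1}^{D+1}G_l^*$.

By Lemma 5, the sum (6) is direct for the teacher, and $\dim T^*=M$. With (8), this proves Theorem 2 for $L=D$.

Write $\equiv$ for equality modulo $P$. Define

$$\Gamma_t=\sum_{j\text{ in layer }t}h_jq_j,\qquad\Gamma_0=\sum_ix_i\,\partial_if^*.$$

Then $\Gamma_L\equiv f^*$, and the chain rule gives $\Gamma_{t-1}\equiv\sum_{j\text{ in layer }t}z_jg_j$. The function $z\sigma'(z)-\sigma(z)$ is even. Thus an occurrence $j$ of $a$, of either sign, satisfies

$$z_jg_j-h_jq_j=q_j(s_az_a-\sigma_a).\tag{10}$$

For a constant neuron the left side lies in $P$.

Let $Q_{t,a}$ be the sum of the $q_j$ over the occurrences of $a$ in layer $t$. Let $Q^-_{t,a}$ be the sum over the negative ones. We obtain

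$$\Gamma_t\equiv\sum_a\big(Q_{t,a}\sigma_a-Q^-_{t,a}z_a\big),\qquad
\Gamma_{t-1}\equiv\Gamma_t+\sum_aQ_{t,a}(s_az_a-\sigma_a).\tag{11}$$

Summing the $g_j$ of these occurrences with their signs also gives

$$s_aQ_{t,a}-Q^-_{t,a}\in G_t.\tag{12}$$

### A.4 Lower bound for deeper networks

Assume $L>D$. We prove that $\dim T-M\ge m+2$, with strict inequality if $L\ge D+2$.

**Step 1: Split the excess rank.** Order the basis $1,x_i,\sigma_a$ of $F$ by level. Let $\operatorname{lead}(H_t)$ be the set of largest basis elements of the nonzero functions in $H_t$. It has $\dim H_t$ elements. It contains $1$, and it contains $\sigma_a$ whenever $a$ occurs in layer $t$.

For a basis element $\beta$, let $T_\beta\subseteq P$ consist of the coefficients of $\beta$ in those elements of $T$ that involve no larger basis element. Define $T_\beta^*$ likewise, and put $\Delta(\beta)=\dim T_\beta-\dim T^*_\beta$. By (8), $T_\beta^*\subseteq T_\beta$. We have

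$$\dim T-M=\sum_\beta\Delta(\beta),\qquad G_{t+1}\subseteq T_\beta\ \text{ for }\beta\in\operatorname{lead}(H_t).\tag{13}$$

The teacher spaces are

$$T_1^*=G^*,\qquad T^*_{x_i}=G_1^*,\qquad T^*_{\sigma_v}=G^*_{l+1}\ \ (v\in V_l),\qquad T^*_{\sigma_a}=0\ \ (a\text{ auxiliary}).$$

Call a neuron *active* if $z_j$ is nonconstant and $q_j\ne0$. An atom is active in a layer if it has an active occurrence there. Since $f^*$ is nonconstant, every hidden layer has an active neuron. Each $q_j$ involves only gates of atoms active in later layers.

We also need

$$\dim H_t\ge3\qquad(1\le t\le L).\tag{14}$$

Otherwise $H_t=\operatorname{span}\{1,h\}$, where $h=\sigma(\pm z_b)$ for an atom $b$ of some level $\lambda\ge1$. Let $X$ be spanned by $1$, $h$ and the $\sigma_a$ of the atoms occurring after layer $t$. By induction over the layers, these atoms have level greater than $\lambda$, and their pre-activations and $f^*$ lie in $X$.

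An element of $X$ of level at most $\lambda$ lies in $\operatorname{span}\{1,h\}$. It therefore involves at most one atom of its top level. But $f^*$ involves all $m$ atoms of $V_D$. So $D>\lambda$, these atoms occur after layer $t$, and their pre-activations lie in $X$. Repeating the argument with these pre-activations, we eventually put the teacher's first-layer pre-activations in $X$. This is impossible, since they have level zero.

**Step 2: Descend through the layers.** A pair $(t,l)$ with $0\le l\le D$ and $l<t\le L$ is *aligned* if:

- $\Gamma_t\equiv\Gamma_l^*$;
- no atom of $V_1\cup\dots\cup V_l$ is active after layer $t$;
- either $l=D$ or $\pi_lG_{t+1}\supseteq G^*_{l+1}$.

It is *terminal* if, in addition, an atom $a\notin V_l$ is active in layer $t$. The pair $(L,D)$ is aligned, and every aligned pair with $l=0$ is terminal.

Suppose $(t,l)$ is aligned and not terminal. Comparing coefficients in the first identity of (11) gives $Q_{t,v}=q_v^*\ne0$ for $v\in V_l$. So every such $v$ occurs in layer $t$. The second identity gives $\Gamma_{t-1}\equiv\Gamma^*_{l-1}$.

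The polynomial $Q^-_{t,v}$ contains no gate of $V_l$. Applying $\pi_{l-1}$ to (12) therefore gives $g_v^*\in\pi_{l-1}G_t$. Thus $(t-1,l-1)$ is aligned, and we can continue until we reach a terminal pair.

At a terminal pair with $l<D$, the space $T_{\sigma_a}$ contains $G_{t+1}$, whereas $\pi_l$ kills $T^*_{\sigma_a}$. Hence

$$\Delta(\sigma_a)\ge\dim(G_{t+1}+T^*_{\sigma_a})-\dim T^*_{\sigma_a}\ge m.\tag{15}$$

**Step 3: Estimate the excess when $(L,D)$ is not terminal.** Descend to a terminal pair $(t,l)$ with atom $a$. Here $l<D$ and $L-t=D-l$. We show that either the excess is at least $2m\ge m+3$, or

$$G_t\not\subseteq G^*+G_{t+1}.\tag{16}$$

Suppose $l\ge1$. All atoms of $V_{l+1}$ occur in layer $t+1$, and the teacher's weight matrix is invertible. Hence $\sigma_u\in H_t$ for every $u\in V_l$. If $G_{t+1}\not\subseteq G^*_{l+1}$, each of these $m$ elements has $\Delta\ge1$. With (15), the excess is at least $2m$.

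Otherwise, an active occurrence $j$ of $a$ in layer $t$ has $0\ne q_j\in G^*_{l+1}$. The part of $g_j$ of degree $D-l+1$ is $\pm s_aq_j$, which contains no gate of $V_l$. Every monomial of that degree appearing in $G^*$ contains such a gate. So $g_j\notin G^*$, and (16) holds.

Suppose $l=0$. All elements of $G^*+G_{t+1}$ have degree at most $D$, since $L-t=D$. The coefficients $\partial_if^*$ of $\Gamma_0^*$ have degree $D$. As $\Gamma_t\equiv\Gamma_0^*$, some active neuron in layer $t$ has $\deg q_j\ge D$. Then $\deg g_j>D$, and (16) holds again.

By (13) and (16), each element of $\operatorname{lead}(H_{t-1})$ contributes one dimension in addition to those counted in (15). The excess is thus at least $m+\dim H_{t-1}\ge m+2$. If $L\ge D+2$, then $t\ge2$, and (14) raises this to $m+3$.

**Step 4: Estimate the excess when $(L,D)$ is terminal.** Let $a\notin V_D$ be active in layer $L$. Let $V'$ be the set of atoms of $V_D$ active there. The $z_v$ with $v\in V'$ lie in $H_{L-1}$ and are independent modulo constants. Hence $\operatorname{lead}(H_{L-1})$ contains a set $U$ of $|V'|$ elements $\sigma_u$ with $u\in V_{D-1}$.

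There are three sources of excess.

- **(a)** The space $G_L$ contains $s_a$ or $1-s_a$, neither of which lies in $G^*$. This contributes one dimension at every $\beta\in\operatorname{lead}(H_{L-1})$.
- **(b)** If $b\notin V_D$ occurs in layer $L$, then $1\in T_{\sigma_b}\setminus T^*_{\sigma_b}$. This dimension is additional to (a), because $1\in G^*$.
- **(c)** If $v\in V_D\setminus V'$, then by (11), $\sigma_v$ appears in a pre-activation of layer $L$. So $v$ occurs in some layer $t<L$. The space $G_{t+1}$ contains a nonconstant polynomial, while $T^*_{\sigma_v}=\mathbb R$. Hence $\Delta(\sigma_v)\ge1$.

Use (a) for $\{1\}\cup U$, (b) for the atom $a$, and (c). The excess is at least

$$(1+|V'|)+1+(m-|V'|)=m+2.$$

Suppose equality holds and $L\ge D+2$. Then $a$ is the only atom outside $V_D$ occurring in layer $L$, and

$$\operatorname{lead}(H_{L-1})\subseteq\{1\}\cup U\cup\{\sigma_v:v\in V_D\setminus V'\}.\tag{17}$$

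Moreover, $\Delta(\sigma_a)\le2$ and all other $\Delta(\beta)\le1$. Since $m\ge3$, any application of (15) now gives a contradiction.

If $V'=V_D$, then (17) forces $H_{L-1}=H^*_{D-1}$. So $a$ is an auxiliary atom of level $D$. The first identity of (11) gives $Q_{L,a}=0$ and $Q_{L,v}=q_v^*$ for $v\in V_D$. By (11) and (12), $(L-1,D-1)$ is aligned. Descending from it yields (15), a contradiction.

If $V'\ne V_D$, the missing $\sigma_v$ in $f^*$ must come from the term $Q^-_{L,a}z_a$ in (11). Thus $Q^-_{L,a}\ne0$ and $a$ has level greater than $D$, which forces $Q_{L,a}=0$. Both signs of $a$ are then active in layer $L$, so $1,s_a\in G_L$.

Each $\beta\in U$ would now have $\Delta(\beta)\ge2$. Hence $U$ and $V'$ are empty. By (11), $\Gamma_{L-1}\equiv f^*$, so $(L-1,D)$ is aligned. By (17), it is not terminal. Descending from it yields (15), the final contradiction. This proves Theorem 2. ∎

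### A.5 Lower bound for narrower networks

Let the student have width at most $w$. If $m<8w$, then (3) follows from $\dim T\ge M\ge m^2$. Assume $m\ge8w$, and put $k=2w$.

**Step 1: Sweep backward through the student.** Process its $N$ hidden neurons one at a time, from the last layer to the first. For $0\le\tau\le N$, let $Q_a(\tau)$ be the sum of the $q_j$ over the occurrences of $a$ among the first $\tau$ neurons processed. Put

$$\Gamma(\tau)=f^*+\sum_aQ_a(\tau)(s_az_a-\sigma_a).\tag{18}$$

If the sweep is in layer $t$, then (10) and (11) give

$$\Gamma(\tau)\equiv\sum_{j\text{ in layer }t}y_jp_j.\tag{19}$$

Here $(y_j,p_j)=(z_j,g_j)$ for processed neurons and $(y_j,p_j)=(h_j,q_j)$ for the others. Let $C(\tau)$ be the span of these $p_j$. It has dimension at most $w$ and contains the coefficient of every $\sigma_u$ in $\Gamma(\tau)$.

For $u\in V_l$, put $r_u(\tau)=\pi_lQ_u(\tau)$. Suppose $l<D$, and let $W_{vu}$ denote the teacher's weights from $V_l$ to $V_{l+1}$. Apply $\pi_l$ to the coefficient of $\sigma_u$ in (18). By (9),

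$$\sum_{v\in V_{l+1}}W_{vu}\,s_vr_v(\tau)-r_u(\tau)\in\pi_lC(\tau).\tag{20}$$

All $r_u(0)$ vanish, and each step changes at most one $r_u$. Since $\Gamma(N)\equiv\Gamma_0$ contains no $\sigma_v$, we have $r_v(N)=q_v^*\ne0$ for every $v\in V_D$.

**Step 2: Select times that produce new directions.** A *chain* for $V_l$ is a sequence of times $\tau_1,\dots,\tau_n$, not necessarily increasing, such that for each $i$ exactly $k$ atoms $u\in V_l$ satisfy

$$r_u(\tau_i)\notin\operatorname{span}\{r_u(\tau_{i'}):i'<i\}.$$

Times cannot repeat in a chain. Choose a longest chain, of length $n_l$, and let $B_u=\operatorname{span}_i\{r_u(\tau_i)\}$. Then

$$\sum_{u\in V_l}\dim B_u=kn_l,\qquad\#\{u\in V_l:r_u(\tau)\notin B_u\}<k\quad\text{for every }\tau.\tag{21}$$

Indeed, the count on the right starts at zero and changes by at most one per step. If it ever reached $k$, the chain could be extended. Taking $l=D$ and $\tau=N$ gives

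$$kn_D\ge m-k+1\ge m/2.\tag{22}$$

**Step 3: Show that the chains grow toward the input.** Let $2\le l<D$. Write $\tau_1,\dots,\tau_n$ for the chosen chain of $V_{l+1}$, so that $n=n_{l+1}$. The space

$$Y_{l+1}=\bigoplus_{v\in V_{l+1}}s_vB_v$$

has dimension $kn$. The sum is direct because the $B_v$ contain no gates of $V_{l+1}$.

Fix any set $U\subseteq V_l$ of size $k$. The polynomials $\sum_vW_{vu}s_vr_v(\tau_i)$, with $u\in U$ and $i\le n$, span $Y_{l+1}$. To see this, use induction on $i$. Modulo the span of all $s_vr_v(\tau_{i'})$ with $i'<i$, exactly $k$ terms survive at time $\tau_i$. Their coefficient matrix is a nonsingular $k\times k$ submatrix of $W$.

For $u\in V_l$, put $A_u=\operatorname{span}_{i\le n}\{r_u(\tau_i)\}$. By (20),

$$Y_{l+1}\subseteq\sum_{u\in U}A_u+\sum_{i\le n}\pi_lC(\tau_i).$$

Thus $\sum_{u\in U}\dim A_u\ge(k-w)n=kn/2$. Averaging over $U$ gives $\sum_{u\in V_l}\dim A_u\ge mn/2$.

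By (21), at each of the $n$ times fewer than $k$ of the $r_u$ lie outside $B_u$. The same sum is therefore at most $kn_l+kn$. Hence

$$n_l\ge\Big(\frac m{4w}-1\Big)n_{l+1}\ge\frac m{8w}\,n_{l+1}.$$

Together with (22), this yields

$$kn_2\ge\frac m2\Big(\frac m{8w}\Big)^{D-2}.\tag{23}$$

**Step 4: Convert the last chain into tangent functions.** Fix $u\in V_1$ and $v\in V_2$. Take the curve of Lemma 6 in the direction of the teacher weight $W_{vu}$. Dots denote derivatives at $\varepsilon=0$. The chain rule gives $\dot z_a\in FP$. Define a $P$-linear map $\Lambda:FP\to FP$ by

$$\Lambda1=\Lambda x_i=0,\qquad\Lambda\sigma_a=s_a\dot z_a.$$

The curve preserves all occurrences of atoms and all constant neurons. By induction over the layers, each student function $y\in\{z_j,h_j\}$ is therefore a combination of $1$, the $x_i$ and the $\sigma(z_a(\varepsilon))$, with coefficients smooth in $\varepsilon$. Hence $\dot y-\Lambda y\in F$.

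In (19), we have $\sum_j\dot y_jp_j=\sum_j\dot h_jq_j$. This is the derivative of the student when only the parameters of its first $t$ layers move, so it lies in $T$. Consequently,

$$\Lambda\Gamma(\tau)\in T+F\,C(\tau).$$

On the other hand, (18) gives

$$\Lambda\Gamma(\tau)=\Lambda f^*+\sum_aQ_a(\tau)\,s_a(\Lambda z_a-\dot z_a).$$

Only the weight $W_{vu}$ of the teacher has nonzero velocity. So $\Lambda f^*=\dot f^*\in T^*\subseteq T$. For a teacher atom $a$, the difference $\dot z_a-\Lambda z_a$ equals $\sigma_u$ if $a=v$ and vanishes otherwise. The map $\mathrm{id}\otimes\pi_1$ kills the terms of auxiliary atoms. We conclude that

$$\sigma_u\,s_vr_v(\tau)\in(\mathrm{id}\otimes\pi_1)T+F\,\pi_1C(\tau)\tag{24}$$

for all $u\in V_1$, $v\in V_2$ and $\tau$.

Let $C$ be the sum of the spaces $\pi_1C(\tau)$ over the chosen chain of $V_2$, and let $Y_2=\bigoplus_{v\in V_2}s_vB_v$. Then $\dim C\le wn_2$ and $\dim Y_2=kn_2$. By (24), the image of $(\mathrm{id}\otimes\pi_1)T$ in $F\otimes(P/C)$ contains

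$$\operatorname{span}\{\sigma_u:u\in V_1\}\otimes(Y_2+C)/C.$$

Using (23), we obtain

$$\dim T\ge m(k-w)n_2=\frac m2\,kn_2\ge\frac{m^2}4\Big(\frac m{8w}\Big)^{D-2}.$$

The student was arbitrary. This proves (3) and completes the proof of Theorem 3. ∎
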